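# A Short Proof of Almost Exact Recovery for Locally Distinguishable Communities

Claude

*Autonomous unpublished manuscript*

**Abstract**

We revisit the theorem of Worrell and Lamperski that local spectral clustering, followed by agglomeration, almost exactly recovers the communities of the local stochastic block model. We give a short proof for the same algorithm and inputs, with the same error rate and an exponentially small failure probability. The main step counts the entries of a top eigenvector that have the wrong sign, using only two test vectors and the eigenvalue equation. It requires no eigengap, no eigenvector of the expected matrix, and no perturbation theorem. The other steps use one grid and one fixed set of exceptional vertices. The proof also reduces the constants in the theorem from doubly exponential in the attribute dimension $m$ to $\exp(O(m\log m))$.

## 1 Introduction

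*Community detection* asks for a hidden partition of the vertices of a graph. When the vertices carry attributes, the partition may be easier to see among vertices with similar attributes than in the whole graph. Worrell and Lamperski [13] call such communities *locally distinguishable* and model them with the *local stochastic block model* (LSBM). Their algorithm covers the attributes with balls, splits the vertices in each ball by the signs of an eigenvector, and merges the splits by majority vote. Their main theorem [13, Theorems 3.1 and 7.1] says that it misclassifies an $O(1/(D_\ell^2n))$ fraction of the $n$ vertices, where $D_\ell$ measures the local signal.

Our goal is a simpler proof of that theorem. We use no result of [13]. Apart from elementary linear algebra, we need only three textbook facts, stated in Appendix D: a Chernoff bound, Hoeffding's inequality, and the net bound for the operator norm. They show that the attributes are well spread and that the noise matrix is small. Everything else is deterministic.

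### 1.1 Organization

Section 2 outlines the proof and its relation to earlier work, and Section 3 defines the model. Sections 4, 5, and 6 treat the three stages of the algorithm. Section 7 states the full guarantee, and Section 8 discusses it. The proofs are in Appendices A–D.

## 2 Motivation and related work

### 2.1 Schematic of the proof

**Step 1: Covering.** The proof in [13] combines nets at two scales, the approximation guarantee for greedy $k$-center clustering, and an auxiliary intersection graph of balls. We use one grid with fewer cells than there are centers. By the pigeonhole principle, any two neighboring cells lie in a common ball.

**Step 2: Counting wrong signs.** This is the main simplification. The proof in [13] bounds the eigengap of the expected matrix with Weyl's inequality. It then controls the top eigenvector of that matrix with the Perron–Frobenius theorem and a theorem of Minc [9], and passes to the observed eigenvector with the Davis–Kahan theorem [14]. We replace this whole chain with a direct calculation on the observed eigenvector (Lemma B.1).

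**Step 3: Merging.** The proof in [13] tracks error fractions, which it allows to double at each merge. We fix the set of vertices that are misclassified in at least one ball and note that no merge creates an error outside it.

### 2.2 Related work

**Recovery from local estimates.** The closest work is [13], which contains the only earlier proof of the theorem that we know. Aligning estimates on overlapping subgraphs also appears in the Spectral-Stitching algorithm of Chen, Kamath, Suh, and Tse [3] and the GALE algorithm of Mukherjee, Sarkar, and Bickel [11]. Passing labels between the cells of a grid is standard for geometric block models [1, 5, 6]. Those papers analyze other models and algorithms. Our pigeonhole step is the argument behind Gonzalez's analysis of greedy clustering [7].

**Signs of eigenvectors.** Comparing an eigenvector with its entrywise absolute value is the classical variational proof of the Perron–Frobenius theorem for symmetric matrices. Lemma B.1 is a version of that argument that tolerates noise. Reading individual entries from the eigenvalue equation is familiar from entrywise perturbation analysis [2, 4]. From [13] we keep the three-stage outline, the two kinds of concentration estimate, and the idea of conjugating by the true labels to obtain a positive matrix.

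## 3 The local stochastic block model

Let $V=[n]$, and let $p,q,\alpha,\beta\in[0,1]$ satisfy $p\ge q\ge\beta$ and $p+\alpha\le1$. We write $\|\cdot\|$ for the Euclidean and operator norms and $\mathbf 1$ for the all-ones vector. A *top eigenvector* of a symmetric matrix is an eigenvector for its largest eigenvalue.

**The model.** In $\mathrm{LSBM}(n,m,p,q,\alpha,\beta)$, each vertex $i$ receives a uniform label $u_i\in\{-1,1\}$ and a uniform attribute $x_i\in[0,1]^m$, all independently. Given $(u,x)$, distinct vertices $i,j$ are joined independently with probability

$$
P_{ij}=\begin{cases}p+\alpha\,(1-\|x_i-x_j\|/\sqrt m)&\text{if }u_i=u_j,\\ q-\beta\,(1-\|x_i-x_j\|/\sqrt m)&\text{if }u_i\ne u_j.\end{cases}
$$

Set $P_{ii}=0$, so that the adjacency matrix $A$ has conditional mean $P$. The *local difference* is

$$D_\ell:=p-q+\alpha+\beta\ \ge\ \alpha+\beta.$$

**Recovery.** We encode a pair of communities as a *labeling*, that is, a map from a subset of $V$ to $\{-1,1\}$. The *agreement* of a labeling $s$ of $V$ with the truth is

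$$\operatorname{agr}(s,u):=\frac1n\max_{\varepsilon=\pm1}|\{i\in V:s_i=\varepsilon u_i\}|.$$

Recovery is *almost exact* if the agreement is $1-o(1)$ with probability $1-o(1)$, as $n\to\infty$ with $m$ fixed.

### 3.1 The recovery result

The qualitative form of the theorem of Worrell and Lamperski is the following. Its hypothesis is written $D_\ell=\Omega(1/\sqrt n)$ in [13].

**Theorem 3.1.** *If $D_\ell\sqrt n\to\infty$, then Algorithm 4, with the inputs of Theorem 7.1, achieves almost exact recovery.*

*Proof.* This is immediate from Theorem 7.1. □

Algorithms 1–4 below are Algorithms 2–5 of [13], written in terms of labelings and the Euclidean metric. Our results hold however ties are broken and whichever top eigenvectors are chosen.

## 4 Covering by local vertex subsets

**Algorithm 1** (local vertex subsets). *Input:* attributes $x$, an integer $k\le n$, and a radius $r$.

1. Choose any vertex as the first center.
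2. Until there are $k$ centers, add a non-center whose attribute is farthest from the set of attributes of the current centers.
3. For the $i$-th center $c$, return $V^{(i)}=\{j\in V:\|x_j-x_c\|\le r\}$.

We call $V^{(1)},\dots,V^{(k)}$ an *$\eta$-linked cover* if their union is $V$ and, for every nonempty $J\subsetneq[k]$, some $V^{(j)}$ with $j\notin J$ shares at least $\eta$ vertices with $\bigcup_{i\in J}V^{(i)}$. When $k\ge2$, taking $J=\{i\}$ shows that $|V^{(i)}|\ge\eta$ for every $i$.

Partition $[0,1]^m$ into a grid of $K:=\lceil12\sqrt m\rceil^m$ equal cubes, assigning boundary points arbitrarily. Each cube has diameter at most $1/12$. A *cell* is the set of vertices whose attributes lie in one cube.

**Theorem 4.1.** *Suppose that $K<k\le n$, that $r=1/4$, and that every cell has at least $\eta>0$ vertices. Then Algorithm 1 returns an $\eta$-linked cover.*

*Proof.* See Appendix A. □

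## 5 Local community detection without an eigengap

**Algorithm 2** (local labeling). *Input:* a local vertex subset $V'$ of radius $r$, the submatrix $A'$ of $A$ indexed by $V'$, and $(p,q,\alpha,\beta)$.

1. With $\lambda=r/\sqrt m$, compute a top eigenvector $v$ of
$$\tilde A=A'+(p+\alpha(1-\lambda))I-\frac{p+q+(\alpha-\beta)(1-\lambda)}2\,\mathbf 1\mathbf 1^\top.\tag{1}$$
2. Label $i\in V'$ with $-1$ if $v_i<0$ and with $+1$ otherwise.

**Theorem 5.1.** *Suppose that $D_\ell>0$ and $r=1/4$. For some $\varepsilon\in\{-1,1\}$, the output of Algorithm 2 differs from $\varepsilon u$ on at most*

$$\frac{2^{18}\,\|A-P\|^2}{D_\ell^2\,|V'|}$$

*vertices of $V'$.*

*Proof.* See Appendix B. □

Two attributes in a ball of radius $r$ can be $2r$ apart. The sign condition on the matrix $D$ in [13, Section 5] treats this distance as at most $r$. Our proof allows the full $2r$ with the algorithm unchanged.

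## 6 Agglomeration with a fixed exceptional set

**Algorithm 3** (agglomeration). *Input:* labelings $s^{(i)}$ of $V^{(i)}$, $i\in[k]$. Repeat the following until one labeling remains, and return it.

1. Choose two current labelings $s,s'$ whose domains have the largest intersection.
2. Multiply $s'$ by a sign that maximizes the number of vertices in the intersection on which it equals $s$.
3. Replace the two labelings by one that equals $s$ on the domain of $s$ and equals $s'$ on the rest of the domain of $s'$.

Given $B\subseteq V$, call a labeling *correct off $B$* if, for some sign $\varepsilon$, it equals $\varepsilon u$ at every vertex of its domain outside $B$.

**Theorem 6.1.** *Suppose that the $V^{(i)}$ form an $\eta$-linked cover and that every $s^{(i)}$ is correct off a common set $B$ with $2|B|<\eta$. Then Algorithm 3 returns a labeling of $V$ that is correct off $B$.*

*Proof.* See Appendix C. □

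Thus the final number of errors is at most the sum of the local numbers of errors. Worrell and Lamperski ask whether the exponential dependence on $k$ in their Theorem 6.1 can be improved. Their connectivity hypothesis gives an $\eta$-linked cover, so the dependence can be made linear.

## 7 The full algorithm and its guarantee

**Algorithm 4** (community detection). Run Algorithm 1, apply Algorithm 2 to each $V^{(i)}$, and merge the resulting labelings with Algorithm 3.

The next statement is [13, Theorem 7.1] with explicit constants.

**Theorem 7.1.** *Let $n\ge(64\sqrt m)^m$, $k=\lceil(64\sqrt m)^m\rceil$, and $r=1/4$. Define the following constants, which depend only on $m$:*

$$c_1=2^{13}k^{3/2},\qquad c_2=2^{23}k^2,\qquad c_3=k,\qquad c_4=\frac1{8k}.$$

*If $D_\ell\ge c_1/\sqrt n$, then the output $s$ of Algorithm 4 on $\mathrm{LSBM}(n,m,p,q,\alpha,\beta)$ satisfies*

$$\mathbb P\left(\operatorname{agr}(s,u)\ge1-\frac{c_2}{D_\ell^2\,n}\right)\ge1-c_3\exp(-c_4n).$$

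*Proof.* See Appendix D. □

## 8 Discussion

The constants $c_1$ and $c_2$ in [13] contain factors $2^{k/2}$ and $2^k$, whereas ours are polynomial in $k$. The linear form of the edge probabilities enters only through (4) below. That bound says that the entries of the centered expected matrix have the right signs and comparable sizes. Like the original theorem, ours concerns the centered matrix (1) and assumes $p\ge q$. We do not address the questions in [13] about exact recovery and the uncentered spectral method.

## A Analysis of Algorithm 1

Distances between vertices mean distances between their attributes. Two cells are *neighbors* if their cubes share a face.

*Proof of Theorem 4.1.* Since $k>K$, two centers lie in one cell. When the later one was chosen, it was a farthest vertex from the earlier centers, yet it was within $1/12$ of one of them. Hence every vertex is within $1/12$ of a center, and the $V^{(i)}$ cover $V$.

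Each $V^{(i)}$ contains the cell of its center. Moreover, any two neighboring cells $Q,Q'$ lie in a common $V^{(j)}$. Indeed, a vertex of $Q$ is within $1/12$ of some center and within $2/12$ of every vertex of $Q\cup Q'$, and $r=3/12$.

Now let $X=\bigcup_{i\in J}V^{(i)}$, where $\emptyset\ne J\subsetneq[k]$. If $X=V$, then every $V^{(j)}$ with $j\notin J$ shares a cell with $X$. Otherwise $X$ contains some cells but not all. As the grid is connected, there are neighbors $Q\subseteq X$ and $Q'\not\subseteq X$. A set $V^{(j)}$ containing both has $j\notin J$ and shares the cell $Q$ with $X$. In either case at least $\eta$ vertices are shared. □

## B Analysis of Algorithm 2

We first show that a top eigenvector of a noisy positive matrix has few entries of the wrong sign.

**Lemma B.1.** *Let $M,W$ be real symmetric $N\times N$ matrices with $0<a\le M_{ij}\le5a$ for all $i,j$, and put $\sigma=\|W\|/a$. If $w$ is a top eigenvector of $M+W$ with $\mathbf 1^\top w\ge0$, then $w_i\le0$ for at most $(64\sigma)^2/N$ indices $i$.*

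*Proof.* Rescale so that $a=1$ and $\|w\|=1$. We may assume that $\sigma\le N/64$, since otherwise the bound exceeds $N$. Let $\theta$ be the top eigenvalue. Split $w=y-z$ into its positive and negative parts, and put $Y=\mathbf 1^\top y$ and $Z=\mathbf 1^\top z$. Then $Y\ge Z\ge0$.

The Rayleigh quotient of $\mathbf 1$ is at most that of $w$, so

$$N-\sigma\ \le\ \theta\ \le\ y^\top My+z^\top Mz+\sigma\ \le\ 10Y^2+\sigma.\tag{2}$$

The Rayleigh quotient of the unit vector $y+z$ is also at most that of $w=y-z$. This says that $y^\top(M+W)z\le0$, so

$$YZ\ \le\ y^\top Mz\ \le\ -y^\top Wz\ \le\ \sigma\|y\|\|z\|\ \le\ \sigma/2.\tag{3}$$

By (2), $\theta>0$ and $Y^2\ge N/12$. Then (3) gives $Z/Y\le6\sigma/N\le1/10$. Therefore

$$(Mw)_i\ge Y-5Z\ge Y/2\qquad\text{for every }i.$$

Whenever $w_i\le0$, the eigenvalue equation now gives $(Ww)_i=\theta w_i-(Mw)_i\le-Y/2$. Since $\|Ww\|^2\le\sigma^2$, this happens for at most $4\sigma^2/Y^2\le48\sigma^2/N$ indices. □

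*Proof of Theorem 5.1.* Let $U=\operatorname{diag}(u_i:i\in V')$, and let $P'$ be the submatrix of $P$ indexed by $V'$. Write

$$U\tilde AU=M+W,\qquad W:=U(A'-P')U.$$

Since $U$ is orthogonal and $A'-P'$ is a submatrix of $A-P$, we have $\|W\|\le\|A-P\|$.

For $i,j\in V'$, put $t_{ij}=\|x_i-x_j\|/\sqrt m$ if $i\ne j$, and $t_{ii}=\lambda$. Substituting the edge probabilities into (1) gives, including on the diagonal,

$$
M_{ij}=\frac{D_\ell}2+\begin{cases}\alpha\,(\lambda/2-t_{ij})-\beta\lambda/2&\text{if }u_i=u_j,\\ \beta\,(\lambda/2-t_{ij})-\alpha\lambda/2&\text{if }u_i\ne u_j.\end{cases}
$$

Since $0\le t_{ij}\le2\lambda$ and $\lambda\le1/4$, both $\lambda/2-t_{ij}$ and $-\lambda/2$ lie in $[-3/8,1/8]$. As $\alpha,\beta\ge0$ and $\alpha+\beta\le D_\ell$, it follows that

$$D_\ell/8\le M_{ij}\le5D_\ell/8.\tag{4}$$

Choose a sign $\varepsilon$ such that $w=\varepsilon Uv$ satisfies $\mathbf 1^\top w\ge0$. Then $w$ is a top eigenvector of $M+W$, and vertex $i$ receives the label $\varepsilon u_i$ whenever $w_i>0$. Lemma B.1 with $a=D_\ell/8$ and $N=|V'|$ gives the bound. □

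## C Analysis of Algorithm 3

*Proof of Theorem 6.1.* At every stage, the current domains are the unions of the $V^{(i)}$ over the blocks of a partition of $[k]$. Because the cover is $\eta$-linked, the two domains chosen for a merge share at least $\eta>2|B|$ vertices.

Suppose that the two labelings equal $\varepsilon u$ and $\varepsilon'u$ outside $B$. A strict majority of their shared vertices lie outside $B$, so the algorithm multiplies the second labeling by $\varepsilon\varepsilon'$. The merged labeling then equals $\varepsilon u$ outside $B$. Thus every labeling stays correct off $B$, including the last, whose domain is $V$. □

## D Analysis of Algorithm 4

We use the following standard facts.

- **Chernoff bound** [10, Theorem 4.5]. A binomial variable with mean $\mu$ is at most $\mu/2$ with probability at most $e^{-\mu/8}$.
- **Hoeffding's inequality** [8, Theorem 2]. If $S$ is a sum of independent mean-zero variables that lie in intervals of lengths $l_i$, then $\mathbb P(|S|\ge t)\le2\exp(-2t^2/\sum_il_i^2)$ for $t>0$.
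- **Net bound** [12, Lemmas 5.2 and 5.4]. There is a set $\mathcal N$ of at most $9^n$ unit vectors in $\mathbb R^n$ such that $\|H\|\le2\max_{g\in\mathcal N}|g^\top Hg|$ for every symmetric $n\times n$ matrix $H$.

*Proof of Theorem 7.1.* Put $\eta=n/(2k)$, and note that $K\le(13\sqrt m)^m<k\le n$.

**Step 1: One good event.** The size of a cell is binomial with mean $n/K\ge2\eta$. It is therefore below $\eta$ with probability at most $e^{-n/(8k)}$.

Next condition on $(u,x)$. For a unit vector $g$,

$$g^\top(A-P)g=\sum_{i<j}2g_ig_j(A_{ij}-P_{ij}),\qquad\sum_{i<j}(2g_ig_j)^2\le2.$$

Hoeffding's inequality with $t=2\sqrt n$ and a union bound over $\mathcal N$ give

$$\mathbb P(\|A-P\|>4\sqrt n)\le2\cdot9^ne^{-4n}\le e^{-n}.$$

Hence, except with probability $Ke^{-n/(8k)}+e^{-n}\le c_3e^{-c_4n}$, every cell has at least $\eta$ vertices and $\|A-P\|\le4\sqrt n$.

**Step 2: Recovery on that event.** By Theorem 4.1, the $V^{(i)}$ form an $\eta$-linked cover, so each has at least $\eta$ vertices. Let $B$ be the union of the $k$ sets of errors given by Theorem 5.1. Every local labeling is correct off $B$, and

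$$|B|\le k\cdot\frac{2^{18}\cdot16n}{D_\ell^2\,\eta}=\frac{c_2}{D_\ell^2}.$$

The hypothesis $D_\ell^2n\ge2^{26}k^3$ gives $2|B|\le n/(4k)<\eta$. By Theorem 6.1, the output $s$ is a labeling of $V$ that is correct off $B$. Therefore

$$\operatorname{agr}(s,u)\ge1-\frac{|B|}n\ge1-\frac{c_2}{D_\ell^2\,n}.\qquad\square$$
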